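# A Converse to LIDL: Rectifiability from Small-Noise Likelihood and Score, with Tolerance Polynomial in the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based estimators of local intrinsic dimension assume that the data lies on a manifold, and read its dimension from the dependence of the perturbed density $\rho_\delta$ on the noise magnitude $\delta$. We prove a converse for arbitrary probability measures on $\mathbb R^D$, in the limit $\delta\to0$. Suppose that, at almost every point, the estimate stays within $(d+2)^{-C}$ of an integer $0<d<D$, the normalized score stays below the same bound, and $\log\rho_\delta-(d-D)\log\delta$ has a finite lower limit. Then the measure has a density on countably many $d$-dimensional $C^1$ manifolds. The constant $C$ is absolute, so the tolerance is polynomial in $d$ and independent of $D$. As a consequence, every Borel set of finite $d$-dimensional measure with lower density at least $1-(d+2)^{-C}$ almost everywhere is rectifiable. Without the score, the tolerance $(d+2)^{-C(D-d)}$ suffices. Some dependence on $D$ is then unavoidable: for every real $d>1$ and large $D$, we construct a fractal on which the estimate stays within $e^{-c(d)\sqrt D}$ of $d$.

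## 1 Introduction

We study what the output of a local intrinsic dimension (LID) estimator proves about the data.

Let $\mu$ be a distribution on $\mathbb R^D$, and let $\rho_\delta$ be the density of $\mu*\mathcal N(0,\delta^2I)$. LIDL (Tempczyk et al., 2022) rests on the *core estimate*
$$\log\rho_\delta(x)=(d-D)\log\delta+O(1),$$
valid for smooth measures on $d$-dimensional manifolds. In applications, the existence of the manifold is unknown. One sees a plateau in the estimated dimension and takes it as evidence of a manifold. Justifying this inference presents three challenges.

The first is that a plateau is only approximate. The density theorems of Marstrand (1964) and Preiss (1987) do derive manifold structure from power laws, but their tolerances come from compactness arguments and are not explicit.

The second is scalability. LIDL is meant for intrinsic dimensions in the thousands. Covering arguments lose factors exponential in $d$, and we would like a polynomial tolerance that does not involve $D$.

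The third is the $O(1)$ term. A small error in the slope can accumulate over many scales, so we cannot assume that this term is nearly constant.

We address all three with one further quantity, the score $\delta\nabla\log\rho_\delta$ at the data points. A small score forces the data to be flat at some scale, and we project the data onto the corresponding plane. The central observation is that the projected likelihood *overshoots* at the edge of any hole in the projection. This likelihood is a martingale along a Brownian path, so it cannot overshoot on almost every path. Hence the projection has positive volume, and this gives rectifiability.

**Contributions.** Our main result, Theorem 2.1, is a converse to the core estimate with tolerance polynomial in $d$. It also shows that a sufficiently flat plateau lies near an integer. Corollary 2.2 gives what is, to our knowledge, the first explicit bound below $1$ in Besicovitch's lower density problem in dimensions $d\ge2$. It also gives Preiss's theorem with an explicit constant, by a proof that does not analyze uniform measures at infinity. Theorem 3.1 shows that the slope alone can be misleading to very high precision. All results concern the true likelihood as $\delta\to0$.

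## 2 Method

In this section we set up the notation, establish five estimates for measures whose plateau extends over all scales, and transfer them to general measures.

### 2.1 The formal setting

Fix a real number $0<d<D$. For a nonzero Radon measure $\nu$ of polynomial growth, put
$$M_\nu(x,\delta)=\int e^{-|x-y|^2/2\delta^2}\,d\nu(y),\qquad Z_\nu(x,\delta)=\delta^{-d}M_\nu(x,\delta).$$
Let $Y_{x,\delta}=(y-x)/\delta$, where $y$ has law proportional to $e^{-|x-y|^2/2\delta^2}d\nu(y)$. Define
$$\hat d(x,\delta)=\mathbb E|Y_{x,\delta}|^2=\frac{\partial\log M_\nu}{\partial\log\delta},\qquad b(x,\delta)=\mathbb EY_{x,\delta},\qquad Q(x,\delta)=\mathbb E\,Y_{x,\delta}Y_{x,\delta}^{\mathsf T}.$$
For $\nu=\mu$ we have
$$\hat d=D+\frac{\partial\log\rho_\delta}{\partial\log\delta},\qquad b=\delta\nabla\log\rho_\delta.$$
Thus $\hat d$ is the LIDL estimate with infinitesimally close noise magnitudes, and $b$ is the normalized score. The remainder in the core estimate is
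$$R(x,\delta)=\log\rho_\delta(x)-(d-D)\log\delta=\log Z_\mu(x,\delta)-\tfrac D2\log2\pi.$$

Given a linear subspace $V$, let $\pi$ and $\pi^\perp$ be the orthogonal projections onto $V$ and $V^\perp$. We measure flatness by $q_V(x,\delta)=\mathbb E|\pi^\perp Y_{x,\delta}|^2$. Balls $B(x,r)$ are open, and $\bar B(x,r)$ are closed.

For integer $d$, a set is *$d$-rectifiable* if countably many $d$-dimensional $C^1$ submanifolds cover it up to an $\mathcal H^d$-null set. It is *purely unrectifiable* if it meets each such submanifold in an $\mathcal H^d$-null set. A measure is $d$-rectifiable if it is carried by a rectifiable set and is absolutely continuous with respect to $\mathcal H^d$.

**Definition 2.1.** The measure $\nu$, with support $S$, is *$\varepsilon$-straight* if $|\hat d(x,\delta)-d|\le\varepsilon^2$ for all $x\in S$ and all $\delta>0$.

We write $A\lesssim B$, or $A=O(B)$, if $|A|\le(d+2)^CB$ with $C$ absolute. A positive parameter is *small* if it is at most $(d+2)^{-C}$ for a sufficiently large absolute $C$. No implicit constant in Section 2 depends on $D$.

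Besides basic measure theory, the main proof uses two published results.

- **Talagrand (1996).** If $G$ is a standard Gaussian vector, then $W_2(W,G)^2\le2\,\mathrm{KL}(W\|G)$ for every random vector $W$ in the same space.
- **Besicovitch–Federer** (Mattila, 1995, Theorem 18.1). A purely unrectifiable Borel set of finite $\mathcal H^d$ measure has a null projection onto almost every $d$-dimensional subspace.

### 2.2 The core estimates

Throughout this subsection $\varepsilon$ is small and $\nu$ is $\varepsilon$-straight. Straightness is invariant under translations and dilations, so statements made at scale $1$ hold at every scale.

Let $x\in S$, and let $Y,b,Q$ be taken at $(x,1)$. For $\lambda=1/(d+2)$,
$$\mathbb Ee^{\lambda|Y|^2/2}=\frac{M_\nu(x,(1-\lambda)^{-1/2})}{M_\nu(x,1)}\le(1-\lambda)^{-(d+1)/2}\le\sqrt e.$$
Hence $\mathbb E(1+|Y|)^8e^{|v||Y|}\lesssim1$ for $|v|\le(d+2)^{-1/2}$. We use these moment bounds without further comment.

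Put $w_v=e^{\langle v,Y\rangle-|v|^2/2}$. For such $v$, Taylor's formula gives
$$\frac{Z_\nu(x+v,1)}{Z_\nu(x,1)}=\mathbb Ew_v=1+\langle b,v\rangle+\tfrac12\langle(Q-I)v,v\rangle+O(|v|^3),\tag{1}$$
$$b(x+v,1)\,\mathbb Ew_v=\mathbb E(Y-v)w_v=b+(Q-I)v+O(|v|^2).\tag{2}$$

**Lemma 2.1.** If $x,x+v\in S$ and $\sigma>0$, then
$$|\log Z_\nu(x+v,\sigma)-\log Z_\nu(x,1)|\lesssim\varepsilon(1+|v|)+\varepsilon^2|\log\sigma|,\tag{3}$$
$$|2\langle b,v\rangle+\langle(Q-I)v,v\rangle|\lesssim|v|^3+\varepsilon,\tag{4}$$
$$|b(x+v,1)-b-(Q-I)v|\lesssim|v|^2+\varepsilon.\tag{5}$$

*Proof.* Let $K=(d+2)^C(1+|v|)/\varepsilon$. By (1) at scale $K$, the logarithms of $Z_\nu(x+v,K)$ and $Z_\nu(x,K)$ differ by at most $\varepsilon$. Moving from scale $K$ to scales $\sigma$ and $1$ costs at most $\varepsilon^2(2\log K+|\log\sigma|)$. Since $\log K\le K$, this proves (3).

If $|v|\le(d+2)^{-1/2}$, then (3) gives $\mathbb Ew_v=1+O(\varepsilon)$, and (4) and (5) follow from (1) and (2). For larger $v$ they hold because $|b|$, $|b(x+v,1)|$ and $\|Q\|$ are all $O(1)$. ∎

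The next lemma shows that a straight measure lying near a plane fills that plane evenly. We use entropy in place of covering numbers to keep the constants polynomial.

**Lemma 2.2.** Let $x\in S$, let $\dim V=m\le d$, and put $t=q_V(x,\delta)^{1/10}+\varepsilon^{1/2}$. Then $d-m\lesssim t^2$. If $m=d$, then
$$|b(x,\delta)|+\|Q(x,\delta)-\pi\|\lesssim t.\tag{6}$$
If $m=d$ and $t$ is small, then also
$$\mathbb E\langle\xi,Y_{x,\delta}\rangle_+\ge|\xi|/4\qquad\text{for all }\xi\in V.\tag{7}$$

*Proof.* We may assume $x=0$, $\delta=1$ and $t\le1/2$. Let $A=\{y:|\pi^\perp y|\le t^3\}$, so that $\mathbb P(Y\notin A)\le t^4$. Let $X$ have the law of $Y$ conditioned on $A$. Put $\sigma=t^2$ and $W=\pi X+\sigma G$, where $G$ is an independent standard Gaussian vector in $V$.

Let $f$ be the density of $\pi X+\sqrt2\sigma G$ on $V$. Jensen's inequality, applied conditionally on $X$, bounds the differential entropy of $W$:
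$$h(W)\ge-\mathbb E\log f(\pi X).$$
For $p,y\in A$ we have
$$|\pi(p-y)|^2\ge|p-y|^2-4t^6,\qquad |y|^2\ge(1-2\sigma)|p|^2-\frac{|p-y|^2}{2\sigma}.$$
Consequently, with $r^2=2\sigma^2/(1-\sigma)$,
$$f(\pi p)=\frac{\int_Ae^{-|\pi(p-y)|^2/4\sigma^2-|y|^2/2}\,d\nu(y)}{(4\pi\sigma^2)^{m/2}\,\mathbb P(Y\in A)\,M_\nu(0,1)}
\le\frac{e^{\sigma-(1/2-\sigma)|p|^2}\,r^d}{(4\pi\sigma^2)^{m/2}(1-t^4)}\cdot\frac{Z_\nu(p,r)}{Z_\nu(0,1)}.$$
For $p\in S\cap A$, estimate (3) and $\varepsilon\le\sigma$ now give
$$\log f(\pi p)\le-\tfrac m2\log2\pi-\tfrac12|p|^2+\tfrac{d-m}2\log(2\sigma^2)+O\big(\sigma(1+|p|^2)\big).$$
Since $\mathbb E|W|^2\le\mathbb E|X|^2+m\sigma^2$, it follows that
$$\mathrm{KL}(W\|G)+\frac{d-m}2\log\frac1{2\sigma^2}\lesssim\sigma.$$
Both terms are nonnegative and the logarithm exceeds $2$. Thus $d-m\lesssim t^2$, and Talagrand's inequality gives $W_2(W,G)\lesssim t$.

Clearly $W_2(X,W)\lesssim t$. Coupling $X$ and $Y$ so that they agree when $Y\in A$, and using fourth moments, gives $W_2(X,Y)\lesssim t$. Therefore $W_2(Y,G)\lesssim t$. This implies (6). It also implies (7), because $\mathbb E\langle\xi,G\rangle_+=|\xi|/\sqrt{2\pi}$. ∎

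We can now prove the overshoot described in the Introduction.

**Lemma 2.3.** Let $d$ be an integer, let $\theta$ be small, and let $\varepsilon\le\theta^3$. Suppose that $0\in S$, that $\dim V=d$, and that $B(z,\theta)\cap S=\emptyset$ for some $z\in V$ with $|z|=\theta$. Then
$$\int_{B(0,1/\theta)}e^{-|z-\pi y|^2/2}\,d\nu(y)\ge(1+\theta^3)M_\nu(0,1).$$

*Proof.* Suppose the inequality fails. Write $Y,b,Q,q$ for the quantities at $(0,1)$, and let $\Omega=\{|Y|<1/\theta\}$. The integral, divided by $M_\nu(0,1)$, equals
$$\mathbb E\big[w_ze^{|\pi^\perp Y|^2/2};\Omega\big]\ge\mathbb Ew_z+q/20-O(\theta^3).$$
Here we used $w_z\ge e^{-2}$ on $\Omega$, and $\mathbf 1_{\Omega^c}\le\theta^3|Y|^3$. By (1),
$$q\lesssim\theta|\pi b|+\theta^2\|Q-\pi\|+\theta^3.$$
In particular $q\lesssim\theta$. Put $\tau=\theta^{1/40}$. Then (6) gives $|b|+\|Q-\pi\|\lesssim\tau^4$, and so
$$q\lesssim\theta|\pi b|+\tau^4\theta^2.\tag{8}$$
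Estimate (4) becomes
$$\big|2\langle b,v\rangle-|\pi^\perp v|^2\big|\lesssim\tau^4|v|^2+|v|^3+\theta^3\qquad(v\in S).\tag{9}$$
Averaging over $v=\sigma Y_{0,\sigma}$ yields, for every $\sigma>0$,
$$q_V(0,\sigma)\lesssim|b|/\sigma+\tau^4+\sigma+\theta^3/\sigma^2.\tag{10}$$

We first show that $|b|$ is much smaller than $\theta$. Let $\beta=|b|+\theta$ and $\sigma=\beta/\tau\lesssim\tau^3$. By (10), $q_V(0,\sigma)\lesssim\tau$, so (7) holds at this scale. Completing the square in (9), and using $|\pi^\perp b|^2\le q$, gives
$$-2\langle\pi b,v\rangle\le q+O(\tau^4|v|^2+|v|^3+\theta^3)\qquad(v\in S).$$
Take positive parts and average over $v=\sigma Y_{0,\sigma}$. By (7) and (8),
$$\sigma|\pi b|\lesssim\theta|\pi b|+\tau^3\sigma^2.$$
As $\theta\le\tau\sigma$, the first term on the right can be absorbed. Hence $|\pi b|\lesssim\tau^2\beta$. Now (8) gives $|\pi^\perp b|^2\le q\lesssim\tau^2\beta^2$. Thus $|b|\lesssim\tau(|b|+\theta)$, and therefore $|b|\lesssim\tau\theta$.

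Next take $\sigma=\tau^{1/2}\theta$. By (10), $q_V(0,\sigma)\lesssim\tau^{1/2}$, so (7) holds at this scale too. Since $B(z,\theta)$ misses $S$, every $v\in S$ satisfies $\langle z,v\rangle\le|v|^2/2$. Therefore
$$\theta\sigma/4\le\mathbb E\langle z,\sigma Y_{0,\sigma}\rangle_+\lesssim\sigma^2.$$
This says $1\lesssim\tau^{1/2}$, which is false for small $\theta$. ∎

The last two lemmas find a flat scale, first with the score and then without it.

**Lemma 2.4.** Let $t$ be small, $\varepsilon\le t^4$ and $x\in S$. Suppose that $|b(y,\delta)|\le t^4$ for all $y\in S\cap\bar B(x,\delta)$. Then some subspace $V$ satisfies $\dim V\le d+O(t)$ and $q_V(x,t^2\delta)\lesssim t^2$.

*Proof.* Take $x=0$ and $\delta=1$. Every $v\in S$ satisfies $|(Q-I)v|\lesssim|v|^2+t^4$. This follows from (5) if $|v|\le1$, and is trivial otherwise.

Let $V$ be spanned by the eigenvectors of $Q$ with eigenvalue at least $1-t$. Then $(1-t)\dim V\le\operatorname{tr}Q\le d+\varepsilon^2$, and $t|\pi^\perp v|\le|(Q-I)v|$. Substituting $v=t^2Y_{0,t^2}$ gives $|\pi^\perp Y_{0,t^2}|\lesssim t(1+|Y_{0,t^2}|^2)$. ∎

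**Lemma 2.5.** Let $k=\lceil D-d\rceil$, let $t$ be small, and let $\varepsilon\le t^{18k}$. Suppose $0\in S$. Then there are $x\in S\cap B(0,1)$, $r\in[t^{18k},1]$ and a subspace $V$ with $\dim V\le d+O(t)$ and $q_V(x,r)\lesssim t^2$.

*Proof.* Put $\lambda=t^9$ and $x_0=0$. Proceed through $j=1,\dots,k$. If Lemma 2.4 applies at $(x_{j-1},\lambda^j)$, we are done. Otherwise choose $x_j\in S\cap\bar B(x_{j-1},\lambda^j)$ with $|b(x_j,\lambda^j)|>t^4$.

Let $x=x_k$, $Y_j=Y_{x,\lambda^j}$ and $b_j=\mathbb EY_j$. Since $|x-x_j|\le2\lambda^{j+1}$, estimate (5) gives $|b_j|\ge t^4/2$ for $j\le k$. Put $\xi_j=b_j/|b_j|$.

For $i<j\le k+1$, apply (4) at scale $\lambda^i$ to $v=\lambda^{j-i}Y_j$. As $\varepsilon\le\lambda^{2(j-i)}$, we obtain
$$|\langle\xi_i,Y_j\rangle|\lesssim t^{-4}\lambda^{j-i}(1+|Y_j|^3).\tag{11}$$
Taking expectations gives $|\langle\xi_i,\xi_j\rangle|\lesssim t^{-8}\lambda^{|j-i|}$ for $i\ne j$. In each row of the Gram matrix of $\xi_1,\dots,\xi_k$, the absolute values of the off-diagonal entries thus sum to $O(t)$, uniformly in $k$. All eigenvalues of this matrix are therefore at least $1/2$.

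Let $V$ be the orthogonal complement of these vectors. Then $\dim V=D-k\le d$, and by (11),
$$q_V(x,\lambda^{k+1})\le2\sum_{i\le k}\mathbb E\langle\xi_i,Y_{k+1}\rangle^2\lesssim t^{-8}\lambda^2\le t^2.\qquad∎$$

### 2.3 From one flat scale to a manifold

We return to a probability measure $\mu$. Let $\varepsilon$ be small, and let $E$ be a nonempty compact set such that
$$|\hat d(x,\delta)-d|\le\varepsilon^2\qquad(x\in E,\ 0<\delta\le\delta_0).\tag{12}$$
Given $x_j\in E$ and $\delta_j\to0$, put $E_j=(E-x_j)/\delta_j$. Let $\mu_j$ be the image of $\mu$ under $y\mapsto(y-x_j)/\delta_j$, divided by $M_\mu(x_j,\delta_j)$. We call the sequence $(x_j,\delta_j)$ *admissible* if $\mu_j(B(0,L)\setminus E_j)\to0$ for every $L$.

**Lemma 2.6.** Along a subsequence of any admissible sequence, $\mu_j$ converges vaguely to an $\varepsilon$-straight measure $\nu$ with $M_\nu(0,1)=1$. The functions $M,\hat d,b$ converge locally uniformly. Every point of $S=\operatorname{supp}\nu$ is a limit of points $y_j\in E_j$, and every limit point of such a sequence lies in $S$. For $\mu$-almost every $x\in E$, all sequences $(x,\delta_j)$ with $\delta_j\to0$ are admissible.

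*Proof.* Let $K=1/\min_EM_\mu(\cdot,\delta_0)$. By (12) and $M_\mu\le1$, we have $M_{\mu_j}(0,r)\le Kr^{d+1}$ for all $r\ge1$ and all large $j$. Hence $\mu_j(B(0,r))\le\sqrt eKr^{d+1}$. This gives a vague limit and the convergence of the Gaussian integrals.

If points $y_j\in E_j$ accumulate at $y$, then $|\hat d_\nu(y,r)-d|\le\varepsilon^2$ for all $r>0$. Since $\hat d_\nu(y,r)\ge\operatorname{dist}(y,S)^2/r^2$, it follows that $y\in S$. Conversely, a ball centered on $S$ has $\mu_j$-mass bounded below for large $j$, so by admissibility it meets $E_j$. In particular $\nu$ is straight.

The last claim holds at every $\mu$-density point of $E$, by the same growth bound. ∎

**Proposition 2.1.** Let $d$ be an integer, $\theta$ small, $\varepsilon\le\theta^3$ and $\Lambda=\theta^{-2}$. Assume (12), and assume that $Z_\mu\ge a>0$ on $E\times(0,\delta_0]$. Suppose that an admissible sequence with limit $\nu$ satisfies $Z_\mu(x_j,\delta_j)\le(1+\theta^3/10)a$. If $\dim V=d$ and
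$$|\pi^\perp y|\le\theta^2\qquad\text{for all }y\in S\cap\bar B(0,\Lambda),\tag{13}$$
then $\pi(E)$ has positive Lebesgue measure in $V$.

*Proof.* Suppose that $\pi(E)$ is null. Put $F_j=E_j\cap\bar B(0,\Lambda)$. Choose $L_j\to\infty$ so slowly that
$$\zeta_j=\mu_j(B(0,L_j)\setminus E_j)+1/j\to0.$$
For $z\in V$ define
$$u_j(z,r)=r^{-d}\int_{\bar B(0,\Lambda)}e^{-|z-\pi y|^2/2r^2}\,d\mu_j(y).$$
Define $g_j$ by the same formula with domain of integration $B(0,L_j)\setminus E_j$. Then $g_j(0,1)\le\zeta_j$, and (13) gives
$$\limsup_ju_j(0,1)\le e^{\theta^4/2}<1+\theta^3/10.$$

Let $W_s$ be a Brownian motion in $V$ started at $0$, and let
$$T=\inf\{s:\operatorname{dist}(W_s,\pi F_j)=\theta\sqrt{1-s}\}.$$
The set $\pi F_j$ is compact and null, and it contains $0$. Thus $W_1$ is almost surely at positive distance from it, and $T<1$.

By the heat equation, $u_j(W_s,\sqrt{1-s})$ and $g_j(W_s,\sqrt{1-s})$ are nonnegative martingales on $[0,1)$. Optional stopping and Fatou's lemma give, for large $j$,
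$$\mathbb E\Big[u_j(W_T,\sqrt{1-T})+\zeta_j^{-1/2}g_j(W_T,\sqrt{1-T})+\frac{\theta^3|W_T|^2}{10d}\Big]\le1+\frac{\theta^3}4.$$
Some outcome satisfies the same bound. We obtain $z_j\in V$, $r_j\in(0,1]$ and $y_j\in F_j$ with
$$|z_j-\pi y_j|=\operatorname{dist}(z_j,\pi F_j)=\theta r_j,$$
$$u_j(z_j,r_j)\le1+\theta^3/4,\qquad g_j(z_j,r_j)\le2\zeta_j^{1/2},\qquad|z_j|^2\le20d\,\theta^{-3}.$$
By (13) and Lemma 2.6, $|\pi^\perp y_j|\le1$ for large $j$. Hence $|y_j|\le|z_j|+2$. Since $\theta$ is small,
$$B(y_j,r_j/\theta)\subset B(0,\Lambda).\tag{14}$$

Now rescale $\mu$ at the points $x_j'=x_j+\delta_jy_j\in E$ and the scales $\delta_j'=\delta_jr_j$. Mark the resulting objects with primes. The measure $\mu_j'$ is the image of $\mu_j$ under $y\mapsto(y-y_j)/r_j$, divided by
$$M_{\mu_j}(y_j,r_j)=r_j^d\,\frac{Z_\mu(x_j',\delta_j')}{Z_\mu(x_j,\delta_j)}\ge\frac{r_j^d}{1+\theta^3/10}.\tag{15}$$
The new sequence is admissible, because
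$$\mu_j'(B(0,L)\setminus E_j')\le2e^{(L+1)^2/2}g_j(z_j,r_j)\to0.$$
Pass to a subsequence along which $\mu_j'\to\nu'$ and $(z_j-\pi y_j)/r_j\to z$. Then $0\in S'$ and $|z|=\theta$.

By (14), each $y\in S'\cap B(0,1/\theta)$ is a limit of rescaled points of $F_j$. Therefore $|z-y|\ge|z-\pi y|\ge\theta$, and $B(z,\theta)$ misses $S'$. Lemma 2.3, together with (14) and (15), gives
$$1+\theta^3\le\int_{B(0,1/\theta)}e^{-|z-\pi y|^2/2}\,d\nu'(y)\le\Big(1+\frac{\theta^3}{10}\Big)\liminf_ju_j(z_j,r_j)\le\Big(1+\frac{\theta^3}{10}\Big)\Big(1+\frac{\theta^3}4\Big).$$
This is a contradiction. ∎

**Theorem 2.1 (The converse to the core estimate).** There is an absolute constant $C$ with the following property. Let $\mu$ be a Borel probability measure on $\mathbb R^D$, and let $0<d<D$. Put $\eta=1$ if $d$ is an integer, and $\eta=\operatorname{dist}(d,\mathbb Z)$ otherwise. Let $\kappa=(\eta/(d+2))^C$, and let $A$ be the set of points $x$ satisfying at least one of the conditions
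$$\limsup_{\delta\to0}\big(|\hat d(x,\delta)-d|+\delta|\nabla\log\rho_\delta(x)|\big)\le\kappa,\tag{S}$$
$$\limsup_{\delta\to0}|\hat d(x,\delta)-d|\le\kappa^{\lceil D-d\rceil}.\tag{L}$$

1. If $d$ is not an integer, then $\mu(A)=0$.
2. If $d$ is an integer, then the restriction of $\mu$ to $\{x\in A:\liminf_{\delta\to0}R(x,\delta)\in\mathbb R\}$ is $d$-rectifiable.

*Proof.* Let $\theta=(\eta/(d+2))^{C_1}$ with $C_1$ a large absolute constant. Put $t=\theta^{110}$ and $\kappa=t^{37}$. We treat the two conditions separately, taking $\varepsilon=t^4$ for (S) and $\varepsilon=t^{18\lceil D-d\rceil}$ for (L).

The set satisfying the chosen condition is a countable union of bounded Borel sets $A'$ on which (12) holds for some $\delta_0$. In case (S) we also arrange that $|b|\le\varepsilon$ on $A'\times(0,\delta_0]$.

Let $E\subset A'$ be compact, and let $\nu$ be the limit of an admissible sequence. Apply Lemma 2.4 in case (S), and Lemma 2.5 in case (L). In both cases we obtain
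$$x\in S\cap B(0,1),\qquad r\in[\varepsilon,1],\qquad\dim V\le d+O(t),\qquad q_V(x,r)\lesssim t^2.\tag{16}$$

*Part 1.* If some $A'$ has positive measure, it contains a compact $E$ of positive measure, and Lemma 2.6 provides such a $\nu$. For large $C_1$, (16) forces $\dim V\le\lfloor d\rfloor$. Lemma 2.2 then gives $\eta\le d-\dim V\lesssim t^{2/5}$, contradicting the choice of $t$.

*Part 2.* Keep only the points where $\liminf R$ is finite. After a further countable decomposition, each $A'$ comes with a number $a>0$ such that
$$Z_\mu\ge a\ \text{ on }A'\times(0,\delta_0],\qquad\liminf_{\delta\to0}Z_\mu(\cdot,\delta)<(1+\theta^3/20)a\ \text{ on }A'.$$
For $p\in A'$ and $\delta\le\delta_0$, Markov's inequality for $|Y_{p,\delta}|^2$ gives $\mu(\bar B(p,\sqrt{2d+2}\,\delta))\ge a\delta^d/2$. By the Vitali covering lemma, $\mathcal H^d(A')<\infty$. Thus $A'$ is the union of a rectifiable set and a purely unrectifiable one (Mattila, 1995, Theorem 15.6). Sets of zero $\mathcal H^d$ measure are also purely unrectifiable. It therefore suffices to prove that no compact $E\subset A'$ with $\mu(E)>0$ is purely unrectifiable.

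Choose a density point $x_0$ of such an $E$, and scales $\delta_j\to0$ with $Z_\mu(x_0,\delta_j)\le(1+\theta^3/20)a$. Pass to a limit $\nu$, and take $x,r,V$ from (16). Since $d$ is an integer, $\dim V\le d$. We enlarge $V$ to dimension $d$, which does not increase $q_V$.

Put $\sigma=t^{1/10}=\theta^{11}$. By (6), $|b(x,r)|+\|Q(x,r)-\pi\|\lesssim\sigma^2$. Suppose that $x+\sigma ry\in S$ and $|y|\le\Lambda=\theta^{-2}$. Then (4), at scale $r$ with $v=\sigma y$, gives
$$|\pi^\perp y|^2\lesssim\sigma\Lambda+\sigma^2\Lambda^2+\sigma\Lambda^3+\varepsilon/\sigma^2\lesssim\theta^5.$$
Hence $|\pi^\perp y|\le\theta^2/2$.

Choose $y_j\in E_j$ tending to $x$. The sequence $(x_0+\delta_jy_j,\ \sigma r\delta_j)$ is admissible, and its limit is $\nu$ rescaled at $(x,\sigma r)$. By the last bound, this limit satisfies (13) for all subspaces in a neighborhood of $V$. Moreover, by (3) and $\sigma r\ge\varepsilon^2$,
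$$\frac{Z_\mu(x_0+\delta_jy_j,\sigma r\delta_j)}{Z_\mu(x_0,\delta_j)}\longrightarrow Z_\nu(x,\sigma r)=1+O(\varepsilon).$$
Proposition 2.1 thus applies after discarding finitely many terms. So $E$ has a projection of positive measure onto every subspace in a nonempty open set. By the Besicovitch–Federer theorem, $E$ is not purely unrectifiable. ∎

The hypotheses of Part 2 are also necessary. If $\mu$ is $d$-rectifiable, then at almost every point its density exists and its rescalings converge to a multiple of Lebesgue measure on a $d$-plane (Mattila, 1995, Chapter 16). At such a point $R$ converges, $\hat d\to d$ and $b\to0$. Hence $\mu$ is $d$-rectifiable if and only if, almost everywhere, (S) holds and $\liminf R$ is finite.

### 2.4 Viewing the result as a density theorem

Let $\Theta_*$ and $\Theta^*$ be the lower and upper limits of $\mu(\bar B(x,r))/(\omega_dr^d)$ as $r\to0$. Here $\omega_d$ is the volume of the unit ball in $\mathbb R^d$, and $\mathcal H^d$ is normalized to agree with Lebesgue measure there.

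**Corollary 2.2.** There is an absolute constant $C$ such that the following hold for all integers $1\le d<D$.

1. Let $F\subset\mathbb R^D$ be a Borel set with $\mathcal H^d(F)<\infty$. If $\mathcal H^d|_F$ has $\Theta_*\ge1-(d+2)^{-C}$ almost everywhere, then $F$ is $d$-rectifiable.
2. If a finite Borel measure satisfies $0<\Theta^*\le(1+(d+2)^{-C(D-d)})\Theta_*<\infty$ almost everywhere, then it is $d$-rectifiable.

*Proof.* For any finite measure $\mu$,
$$Z_\mu(x,\delta)=\int_0^\infty\frac{\mu(\bar B(x,\delta r))}{\omega_d(\delta r)^d}\,\omega_dr^{d+1}e^{-r^2/2}\,dr,\tag{17}$$
and the weight has total mass $(2\pi)^{d/2}$. Suppose that $0<\Theta^*\le e^\alpha\Theta_*<\infty$ at $x$, with $0<\alpha\le1/4$. For $|\lambda|\le1/2$, Jensen's inequality and (17) give
$$\frac\lambda2\hat d(x,\delta)\le\log\frac{M_\mu(x,\delta/\sqrt{1-\lambda})}{M_\mu(x,\delta)}\le\frac d2(\lambda+\lambda^2)+\alpha+o(1).$$
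Taking $\lambda=\pm\sqrt\alpha$, we obtain
$$\limsup_{\delta\to0}|\hat d(x,\delta)-d|\le(d+2)\sqrt\alpha.\tag{18}$$
The remainder $R$ is bounded as $\delta\to0$ by (17). Part 2 follows from condition (L).

For Part 1, write the lower density bound as $e^{-\alpha/2}$. The upper convex density theorem (Falconer, 1985, Theorem 2.3) states that, for almost every $x\in F$, the ratio $\mathcal H^d(F\cap U)/(\omega_d(\operatorname{diam}U/2)^d)$ has upper limit $1$ as convex sets $U\ni x$ shrink to $x$. So, up to a null set, $F$ is a countable union of compact sets $K$ such that
$$\mathcal H^d(K\cap\bar B(p,r))\le e^{\alpha/2}\omega_dr^d\qquad\text{for all }p\in\mathbb R^D,\ r\le r_K.$$

Put $\mu=\mathcal H^d|_K$. The set $F\setminus K$ has density zero almost everywhere on $K$, so $\mu$ has the same lower density bound. Thus (18) holds almost everywhere. Also, (17) gives $Z_\mu(p,\delta)\le(2\pi)^{d/2}e^{\alpha/2}+o(1)$ uniformly in $p$. With $b=b(x,\delta)$, Jensen's inequality yields
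$$\tfrac12|b|^2\le\log\mathbb Ee^{\langle b,Y_{x,\delta}\rangle-|b|^2/2}=\log\frac{Z_\mu(x+\delta b,\delta)}{Z_\mu(x,\delta)}\le\alpha+o(1).$$
Hence (S) holds almost everywhere when $\alpha$ is small, and each $K$ is rectifiable. ∎

## 3 Behavior of the Estimate on Fractal Data

We now ask whether the score is needed for a tolerance independent of $D$. It is needed for every $d>1$, and not for $d<1$. In this section all constants, including those in $O(\cdot)$ and $\asymp$, may depend arbitrarily on $d$, but not on $D$.

### 3.1 A rough helix

**Theorem 3.1.** For every real $d>1$ there is $c>0$ such that, for all sufficiently large $D$, some compactly supported probability measure $\mu$ on $\mathbb R^D$ has the following properties. At almost every point, $R(x,\delta)$ is bounded as $\delta\to0$, and
$$\limsup_{\delta\to0}|\hat d(x,\delta)-d|\le e^{-c\sqrt D}.$$
If $d$ is an integer, then $\mu$ gives zero mass to every $d$-dimensional $C^1$ submanifold.

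*Proof.* Put $H=1/d$, $N=\lfloor D/2\rfloor$, $n=\lfloor\sqrt N\rfloor$ and $\lambda=e^{1/n}$. In $\mathbb C^N\subset\mathbb R^D$ define
$$\gamma(t)=\sum_{j\in\mathbb Z}\lambda^{-jH}(e^{i\lambda^jt}-1)\,e_{j\bmod N}.$$
Let $\mu$ be the image under $\gamma$ of the uniform measure on $[0,1]$.

*Distances.* For $\tau\ne0$ let $a_j=\lambda^{-jH}|e^{i\lambda^j\tau}-1|$ and $\psi(\tau)=\sum_ja_j^2$. With $h=\min(H,1-H)$ and $j_0=-n\log|\tau|$, we have
$$a_j\le2|\tau|^He^{-h|j-j_0|/n}.$$
The $n$ indices with $1\le\lambda^j|\tau|<e$ satisfy $a_j\asymp|\tau|^H$. Therefore $\psi(\tau)\asymp n|\tau|^{2H}$.

Cross terms in $|\gamma(t+\tau)-\gamma(t)|^2$ come only from indices congruent modulo $N$. Their total size is at most
$$\sum_j\sum_{m\ne0}a_ja_{j+mN}\le4|\tau|^{2H}\sum_je^{-h|j-j_0|/2n}\sum_{m\ne0}e^{-h|m|N/2n}.$$
As $N\ge n^2$, it follows that, uniformly in $t$ and $\tau$,
$$\Psi_t(\tau):=|\gamma(t+\tau)-\gamma(t)|^2=(1+O(e^{-cn}))\,\psi(\tau).\tag{19}$$

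*The model integral.* For $\operatorname{Re}u>0$ let $J(u)=\int_{\mathbb R}e^{-u\psi(\tau)}d\tau$, and put $F(z)=e^{dz/2}J(e^z)$. Since $\psi(\lambda\tau)=\lambda^{2H}\psi(\tau)$, the function $F$ has period $2H/n$. It is holomorphic for $|\operatorname{Im}z|<\pi/2$.

On the real line $F\asymp n^{-d/2}$. For $|\operatorname{Im}z|\le\pi/3$ we have $|J(e^z)|\le J(e^{\operatorname{Re}z}/2)$, so $|F|=O(n^{-d/2})$ there. Shifting the contour bounds the $m$-th Fourier coefficient of $F$ by $O(n^{-d/2}e^{-cn|m|})$. Let $F_0$ be the mean of $F$. After decreasing $c$, we get for all $u>0$
$$J(u)=F_0u^{-d/2}(1+O(e^{-cn})),\qquad-J'(u)=\tfrac d2F_0u^{-d/2-1}(1+O(e^{-cn})).\tag{20}$$

*The estimate.* For $0<t<1$ and $u=1/(2\delta^2)$,
$$\hat d(\gamma(t),\delta)=\frac{2u\int_{-t}^{1-t}\Psi_te^{-u\Psi_t}\,d\tau}{\int_{-t}^{1-t}e^{-u\Psi_t}\,d\tau}.$$
Extending the integrals to $\mathbb R$ changes them by amounts exponentially small in $u$. Write (19) as $(1-\alpha)\psi\le\Psi_t\le(1+\alpha)\psi$, with $\alpha=O(e^{-cn})$. The extended denominator lies between the two values $J((1\pm\alpha)u)$. The extended numerator lies between the two values $-2u(1\mp\alpha)J'((1\pm\alpha)u)$. Now (20) gives $\limsup|\hat d-d|=O(e^{-cn})$, and shows that $R$ is bounded.

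*No manifold carries mass.* Fix $D$, and let $d\ge2$ be an integer. By (19), the mass of any ball of radius $r$ is at most a constant times $r^d$, so $\mu\ll\mathcal H^d$. Suppose that a $C^1$ submanifold of dimension $d$ has positive mass. Composing a chart with $\gamma^{-1}$ gives a set $U\subset\mathbb R^d$ of positive measure, a map $\varphi:U\to[0,1]$ and a constant $K$ such that
$$K^{-1}|p-p'|^d\le|\varphi(p)-\varphi(p')|\le K|p-p'|^d.$$
For any $m$, near a density point of $U$ we can find $r>0$ and $p_0,\dots,p_m\in U$ with $|p_m-p_0|\ge r/2$ and $|p_i-p_{i-1}|\le2r/m$. Then $(r/2)^d\le K^2m(2r/m)^d$, which fails for large $m$. ∎

### 3.2 Dimensions below one

**Proposition 3.1.** For each $0<d<1$ there is $c>0$ such that, for every $D$ and every probability measure $\mu$ on $\mathbb R^D$, we have $\limsup_{\delta\to0}|\hat d(x,\delta)-d|\ge c$ for $\mu$-almost every $x$.

*Proof.* Otherwise Lemma 2.6 gives $\varepsilon_n$-straight measures $\nu_n$, in arbitrary ambient dimensions, with $\varepsilon_n\to0$, $0\in\operatorname{supp}\nu_n$ and $M_{\nu_n}(0,1)=1$.

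For support points $y_n$ of bounded norm, (3) gives $M_{\nu_n}(y_n,\delta)\to\delta^d$ for every $\delta$. By the continuity theorem for Laplace transforms, $\nu_n(B(y_n,r))\to c_dr^d$ for every $r$, with $c_d>0$.

Applying this at the origin, we can choose support points with $|y_n|\to1$. For fixed $h\in(0,1/2)$ and large $n$, the ball $B(y_n,h)$ lies in the shell $\{1-2h<|y|<1+2h\}$. Hence $h^d\le(1+2h)^d-(1-2h)^d$, which is false for $h$ near $0$. ∎

## 4 Related Work

The core estimate is due to Tempczyk et al. (2022). Kamkari et al. (2024) compute $\hat d$ from a diffusion model. Leung et al. (2025) prove its convergence on smooth manifolds, and Seo et al. (2026) study its bias and minimax rate there. These works assume a manifold. Fefferman et al. (2016) test from samples for proximity to a manifold of bounded volume and reach, which is a finite-scale question.

Marstrand (1964) proved that a positive finite density can exist only in integer dimensions. Preiss (1987) proved that it forces rectifiability, even when $\Theta^*/\Theta_*$ is only sufficiently close to $1$. He also showed that for $d=2$ this tolerance cannot be independent of $D$; see De Lellis (2008). Tolsa and Toro (2015) obtain rectifiability from positive finite lower and upper densities together with vanishing differences between consecutive scales. This is the closest qualitative analogue of Theorem 2.1. Pigati (2026) gives a simpler proof of Preiss's theorem through Gaussian averages and an anisotropic blow-down.

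Rectifiability of sets with density one is due to Besicovitch for $d=1$, and to Marstrand (1961) and Mattila (1975) in higher dimensions. For $d=1$, numerical lower density thresholds are known (see Preiss and Tišer, 1992). For general $d$, Chlebík obtained a threshold below $1$ independent of $D$ (see Mattila, 2023), but we know of no explicit value for $d\ge2$. Capdevila (2026) gives examples bounding the threshold from below.

Several of our ideas have classical sources.

- The expansion behind (4) is Preiss's method of Gaussian moments.
- Using a barycenter as a normal direction, and the shell argument in Proposition 3.1, go back to Marstrand.
- Vanishing barycenters were used to prove flatness by Mattila and Preiss (1995).
- Examining the edges of holes in a projection comes from Marstrand (1961) and Mattila (1975).
- The curve in Theorem 3.1 is a quasi-helix in the spirit of Kahane (1981) and Assouad (1983).

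The ingredients we believe to be new are the entropy argument, the overshoot inequality with its use in optional stopping, and the stretched-exponential flatness of the helix's likelihood curve.

## 5 Conclusions

A small-noise plateau at an integer $d$, a small score and a finite lower limit of the remainder together force the data onto countably many $d$-dimensional manifolds. The required precision is polynomial in $d$ and independent of $D$. A learned model supports the same conclusion if it passes (S) with tolerance $\kappa/2$ and its combined error in $\hat d$ and $b$ is eventually at most $\kappa/2$. We do not prove that training achieves this accuracy, nor do we treat finitely many scales or samples.

Two quantitative questions remain. Our exponent $C$ is large, and we do not know whether the tolerance in (S) must depend on the integer $d$ at all. For fixed non-integer $d>1$, the flattest possible plateau has error between $e^{-C(d)D}$ and $e^{-c(d)\sqrt D}$, and we have not closed this gap.
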